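# How Many Log-Concave Kernels Does Denoising Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The reverse transition kernel (RTK) framework reduces diffusion inference to a sequence of strongly log-concave sampling problems. Known bounds on the length of this sequence depend on the Lipschitz constant of the score over all of $\mathbb R^d$, which can be arbitrarily large even for data with two atoms. We characterize the number of log-concave kernels that an arbitrary data distribution needs. Up to polylogarithmic factors and a quasi-polynomial change of accuracy, it is determined by the operator norm of the score Jacobian at *typical* noisy samples. The main step is a regularization theorem. If this norm is at most $L$ in a moment of logarithmic order, on a window of noise levels of width $2/L$, then the score is accurately approximated by the gradient of a *globally* $\tilde O(L)$-smooth energy. As an application, every mixture of $m$ log-concave distributions decomposes into polylogarithmically many kernels of condition number 3, without smoothness or separation assumptions. Finally, no data-independent forward process does better in the worst case. Whatever the noise and the latent dimensions, targets with $L$-Lipschitz scores require $\Omega(\min\{L,d\})$ log-concave kernels.

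## 1 Introduction

A diffusion model generates data by undoing a noising process one segment at a time. Each segment asks for a sample from a reverse transition kernel. DDPM [1] makes the segments so short that these kernels are nearly Gaussian, and $\tilde O(d)$ segments then suffice at fixed accuracy [2].

Huang et al. [3] observed that much longer segments remain tractable. If every score is $L$-Lipschitz, a segment of length about $1/L$ has a strongly log-concave kernel of condition number 3. Inference then reduces to $\tilde O(L)$ calls to a log-concave sampler. Related reductions are due to Saremi, Park and Bach [4] and to Wainwright [5].

Log-concavity is a condition at every point, so the counts in [3, 5] involve the supremum of the score Jacobian. For data supported on $\pm Re_1$ and noise variance $v$, the Jacobian at the origin has eigenvalue $R^2/v^2-1/v$. When $R^2\gg v$, however, the process almost never goes near the origin. Wainwright [5] asks whether a milder geometric quantity controls the number of subproblems. High-probability Jacobian bounds have been used to analyze particular samplers [6, 7], but those analyses do not produce log-concave subproblems. The set on which such a bound holds may be nonconvex, and it may have exponentially many components. This leads to our question:

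> *For a given data distribution, how many log-concave subproblems does denoising require, and can another forward process reduce this number?*

Our contributions are as follows.

- **Typical smoothness gives global smoothness (Theorem 3.1).** A moment bound $L$ on the score Jacobian yields an energy whose gradient is $\tilde O(L)$-Lipschitz everywhere and approximates the score in $L^2$.
- **The number of subproblems, for every distribution (Theorem 3.2).** One quantity, computed from the typical Jacobian, bounds this number from above and below. The upper bound uses kernels of condition number 3. The lower bound allows arbitrary log-concave kernels. This answers the question in [5].
- **Polylogarithmically many subproblems for mixtures (Corollary 3.3).** This covers any mixture of polynomially many log-concave laws, such as the uniform law on a disjoint union of convex bodies.
- **A lower bound for all forward processes (Theorem 4.1).** For $L\le d$, the count $\tilde O(L)$ of [3] is optimal among all data-independent forward processes. The proof uses a dimension-free inequality for ratios of log-concave densities.

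We count subproblems rather than score evaluations. The worst-case number of evaluations is now known to be $\tilde\Theta(\sqrt d)$ for sufficiently accurate scores [8, 9, 10]. Theorem 4.1 shows that following log-concave reverse kernels cannot attain that rate on general data.

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The letters $C,c$ denote positive absolute constants that may change from line to line.

**The forward process and its reverse kernels.** Let $X_0$ have an arbitrary law on $\mathbb R^d$, and let $X_v=X_0+B_v$ for an independent Brownian motion $B$. Write $p_v$ for the density of $X_v$ and $\phi_v=\log p_v$. The Ornstein–Uhlenbeck (OU) process of [3] is $e^{-t}X_{e^{2t}-1}$, and this rescaling preserves log-concavity and condition numbers. The reverse kernel is
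$$p_{v|v+\eta}(x\mid z)\propto\exp\Big(\phi_v(x)-\frac{|x-z|^2}{2\eta}\Big).$$
Tweedie's formula gives, for $0<u\le v$,
$$\operatorname{Cov}(X_{v-u}\mid X_v=x)=uI+u^2\nabla^2\phi_v(x).\tag{1}$$

**Uniform and typical smoothness.** The assumption of [3] is the following.

**[A1]** The score of every OU marginal is $L$-Lipschitz on $\mathbb R^d$.

We use [A1] only to restrict the hard instances in Section 4. Elsewhere we work with
$$\lambda_q(v)=\max\Big\{\frac1v,\ \big(\mathbb E\|\nabla^2\phi_v(X_v)\|^q\big)^{1/q}\Big\},\qquad q\ge1.$$
This is finite for every data law. Indeed, (1) with $u=v$ and the moments of $|B_v|^2$ give
$$\nabla^2\phi_v\succeq-I/v,\qquad \lambda_q(v)\le\Gamma_q/v,\qquad \Gamma_q:=3(d+q).\tag{2}$$

Fix an early stopping level $\delta>0$ and a terminal level $T>\delta$. Call an interval $[a,b]$ *admissible* if $(b-a)\sup_{[a,b]}\lambda_q\le1$. Define
$$N_q=\text{the least number of admissible intervals into which }[\delta,T]\text{ can be divided}.$$
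This is the step size rule of [3], with the local and typical quantity $\lambda_q$ in place of $L$. If $v\lambda_q(v)\le A$ for all $v$, then $N_q\le CA\log(eT/\delta)$.

**Counting subproblems.** A *decomposition* consists of a grid $\delta=v_0<\dots<v_K=T$ and kernels $Q_0,\dots,Q_{K-1}$. Start from $p_T$ and apply $Q_{K-1},\dots,Q_0$ in turn. The *error* of the decomposition is the total variation (TV) distance between the resulting joint law and that of $(X_{v_K},\dots,X_{v_0})$.

Let $K_{\rm lc}(\epsilon)$ be the least $K$ for which error $\epsilon$ is achievable with every $Q_j(\cdot\mid z)$ a log-concave density. Let $K_{\rm rtk}(\epsilon)$ be the least $K$ for which it is achievable with
$$Q_j(x\mid z)\propto\exp\Big(-f_j(x)-\frac{|x-z|^2}{2\eta_j}\Big),\qquad \eta_j=v_{j+1}-v_j,\qquad \operatorname{Lip}(\nabla f_j)\le\frac1{2\eta_j}.\tag{3}$$
Here one energy $f_j$ must serve for all $z$. The potentials in (3) have curvature between $1/(2\eta_j)$ and $3/(2\eta_j)$, as in [3]. In particular, $K_{\rm lc}\le K_{\rm rtk}$.

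## 3 The Number of Reverse Transition Kernels

**From typical to global smoothness.** Our first result replaces the true energy by a smooth one.

**Theorem 3.1.** *Let $k\ge2$ be an integer, $L>0$ and $v>1/L$. Suppose that $\lambda_{16k}(v')\le L$ whenever $|v'-v|\le1/L$. Then there is a function $f:\mathbb R^d\to\mathbb R$ such that*
$$\operatorname{Lip}(\nabla f)\le k^CL\qquad\text{and}\qquad \mathbb E\,|\nabla f(X_v)+\nabla\log p_v(X_v)|^2\le dLe^{-k}.$$

Taking $k$ of order $\log(d/\epsilon)$ makes the error negligible at a polylogarithmic cost in smoothness. The conclusion compares scores at points in different modes, although the hypothesis says almost nothing about the region between them.

The proof uses the probability flow $S_u$ that carries $p_v$ to $p_{v+u}$. It has three steps.

1. By (2), the map $S_u$ is globally 2-Lipschitz for $u\le v$, whatever the data law.
2. Under the moment hypothesis, a typical trajectory $u\mapsto S_u(x)$ is very close to a polynomial of degree $k$ on an interval of length $k^{-C}/L$.
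3. The score equals $-2\partial_uS_u$ at $u=0$. By Markov's inequality for polynomials, it is therefore close to a linear combination of the maps $S_u$ with coefficients of total size $k^CL$.

This gives a globally Lipschitz vector field, and convex duality turns it into a gradient. The details are in Appendices A and B.

The closest result we know is the Lusin–Lipschitz approximation of Ambrosio, Bruè and Trevisan [11]. It concerns Gaussian or curvature-bounded spaces, and it measures Jacobians in Hilbert–Schmidt norm, which here would cost a factor $\sqrt d$. Step 1 is the standard heat-flow estimate, as in Kim and Milman [12]. Polynomial approximation of the probability flow is used for sampling in [13] under a radius bound, and in [9, 10] under a Frobenius norm bound. Step 2 needs it under an operator norm bound.

**The characterization.**

**Theorem 3.2.** *The following hold for every data law.*

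*(i) Let $\epsilon\in(0,1)$ and $\ell=2+\log(d/\epsilon)+\log\log(eT/\delta)$. Then*
$$K_{\rm rtk}(\epsilon)\le\ell^C\,N_{C\ell}.$$

*(ii) Let $q\ge1$ and $\epsilon\le(2\Gamma_q)^{-8q}$. Then*
$$N_q\le C\log(\Gamma_q)\,K_{\rm lc}(\epsilon)+C\log(T/\delta).$$

Combining the two parts gives
$$K_{\rm lc}(\epsilon)\le K_{\rm rtk}(\epsilon)\le\ell^C\big(K_{\rm lc}(e^{-C\ell^2})+\log(T/\delta)\big).$$
Thus arbitrary log-concave kernels, which may be nonsmooth, badly conditioned and unrelated for different $z$, save little over the kernels (3).

**Consequence for inference.** Suppose that each energy is fitted by score matching under the smoothness constraint in (3). The log-Sobolev inequality for $Q_j(\cdot\mid z)$ and the chain rule give
$$\mathrm{KL}(\text{true chain}\,\|\,\text{model chain})\le\sum_j\eta_j\,\mathbb E\,|\nabla f_j(X_{v_j})+\nabla\phi_{v_j}(X_{v_j})|^2.\tag{4}$$
Theorem 3.1 shows that the constraint causes negligible approximation error on the grid of Theorem 3.2. Each subproblem is then exactly strongly log-concave, with an exact gradient. Any log-concave sampler, for example that of [14], applies with no further analysis of score error.

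**Multimodal data.**

**Corollary 3.3.** *Suppose that the data law is a mixture of $m$ log-concave probability measures, possibly degenerate. Then, for all $v>0$ and $q\ge1$,*
$$v\lambda_q(v)\le C\log^3(ed)\,(q+\log m)^2.$$
*Consequently, $K_{\rm rtk}(\epsilon)\le\ell^C\log^2(em)\log(eT/\delta)$.*

The bound does not depend on the weights, locations or shapes of the components. Dimension-free guarantees were previously obtained for DDPM on isotropic Gaussian mixtures [15]. The proof is in Appendix C.

## 4 General Forward Processes

The RTK idea does not require Gaussian noise, so one might hope to shorten the chain by designing another forward process. The next theorem rules this out in the worst case. It allows non-Markovian processes and latent variables of any dimension.

**Theorem 4.1.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Fix $L\ge1$ and any Markov kernel that maps a data point $Z_0\in\mathbb R^d$ to $(Z_1,\dots,Z_K)$, where $Z_j\in\mathbb R^{d_j}$. Call a joint law a log-concave model if $Z_K$, and each $Z_j$ given $(Z_{j+1},\dots,Z_K)$, has a log-concave density.*

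*Suppose that for every data law satisfying [A1] and $\mathbb E|Z_0|^2\le2d$, the law of $(Z_K,\dots,Z_0)$ is within TV distance $\epsilon_0$ of a log-concave model. Then*
$$K+1\ge c\min\{L,d\}.$$

The geometric input is that a ratio of log-concave functions cannot skip a range of values.

**Lemma 4.2.** *Let $f$ be a log-concave probability density and $g$ a log-concave function on $\mathbb R^D$. Put $r=g/f$. Then*
$$\mathbb P_f(1.2<r<1.3)\ \ge\ \tfrac1{100}\,\mathbb P_f(0.4\le r\le1.2)\,\mathbb P_f(r\ge1.3).$$

We construct two data laws whose likelihood ratio, given the latent variables at any stage, is close to $1/2$, $1$ or $3/2$ except with probability $O(1/\min\{L,d\})$. During generation this ratio moves from $1$ to about $3/2$ with constant probability. By Lemma 4.2, log-concave kernels cannot achieve this without visiting intermediate values. Appendix D gives the proofs. Spreading mass over random codebooks of all sizes is an idea from the query lower bounds of [9, 10], which build on [8].

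| Result | Setting | Number of log-concave kernels |
|---|---|---|
| Benton et al. [2] | finite second moment | $\tilde O(d/\epsilon^2)$ |
| Huang et al. [3] | [A1] | $\tilde O(L)$ |
| Wainwright [5] | posterior covariance at most $B_{\max}$ everywhere | $\tilde O(1+B_{\max})$ |
| Theorem 3.2 | every data law | upper and lower bounds in terms of $N_q$ |
| Corollary 3.3 | $m$ log-concave components | $\operatorname{polylog}(md/\epsilon,\,T/\delta)$ |
| Theorem 4.1 | [A1], any forward process | $\Omega(\min\{L,d\})$ in the worst case |

*Table 1. Bounds on the number of subproblems.*

## 5 Conclusion and Limitation

The number of log-concave subproblems in Gaussian denoising is governed by the typical operator norm of the score Jacobian. Uniform smoothness can be imposed on the model and need not be assumed of the data. In the worst case, changing the forward process does not reduce the count.

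The results have three limitations. First, the two directions of Theorem 3.2 compare the accuracies $e^{-\ell}$ and $e^{-C\ell^2}$, and we have not optimized the powers of $\ell$. Second, Theorem 3.1 proves that an accurate smooth energy exists. It does not bound the cost of learning one, or give a guarantee for an unconstrained pretrained network. Third, Theorem 3.2 concerns grids chosen before sampling, and Theorem 4.1 does not cover forward processes fitted to the data.

## Appendix A. Regularity of the probability flow

Repeated indices are summed. For a list $I$ of indices, write $\phi_I=\partial_I\phi$. Each $\phi_I$ is a polynomial in the conditional moments of $B_v$ given $X_v=x$. It therefore has polynomial growth in $x$ and finite moments of all orders under $p_v$, locally uniformly in $v>0$. This justifies the differentiations and integrations by parts below.

Differentiating $\partial_v\phi=\frac12(\Delta\phi+|\nabla\phi|^2)$ gives
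$$\partial_v\phi_I=\tfrac12\Delta\phi_I+\nabla\phi\cdot\nabla\phi_I+R_I,\qquad R_I=\tfrac12\sum_{\emptyset\ne S\subsetneq I}\phi_{aS}\,\phi_{a(I\setminus S)}.\tag{5}$$

For $j\ge2$, let $n_j$ be the largest operator norm of the matrices obtained from $\nabla^j\phi$ by dividing its indices into two nonempty groups. We write $n_j(v)$ for its value at $(v,X_v)$.

**Diagrams.** A *diagram* is a directed acyclic multigraph with dangling input and output legs. Every vertex must have at least one incoming and at least one outgoing edge or leg. Place $\nabla^j\phi$ at each vertex of degree $j$, and contract along the edges. This defines a linear map $\mathsf T$ from the input indices to the output indices. Applying the vertices in topological order gives
$$\|\mathsf T\|\le\prod_wn_{\deg w}.\tag{6}$$
This is the input–output graph bound of [16]. To our recollection, bounds on all flattenings of derivative tensors are also used in [17].

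Two operations preserve diagrams.

- *Adding an edge* between distinct vertices. Orient it according to a topological order.
- *Splitting a vertex*, that is, dividing its incident edges and legs into two nonempty groups and joining the groups by a new edge. One group contains an incoming element while the other contains an outgoing element. Orient the new edge from the former to the latter.

In particular, when $|I|=j\ge2$, every flattening of $(R_I)$ has norm at most
$$r_j:=\tfrac12\sum_{i=1}^{j-1}\binom ji n_{i+1}n_{j-i+1}.$$

### A.1 Control of the spatial derivatives

**Lemma A.1.** *Let $J\ge2$, $q\in[4J,\infty]$ and $v>1$. If $\|n_2(v')\|_q\le1$ for all $v'\in[v-1,v]$, then*
$$\|n_j(v)\|_{q/(2j-3)}\le(4J^{3/2})^j\qquad(2\le j\le J).$$

*Proof.* Put $h=1/J$. By (5), $\partial_v(p\phi_I)=\frac12\Delta(p\phi_I)+pR_I$. Duhamel's formula gives
$$\phi_I(t,x)=\mathbb E[\phi_I(t-h,X_{t-h})\mid X_t=x]+\int_0^h\mathbb E[R_I(t-u,X_{t-u})\mid X_t=x]\,du.\tag{7}$$
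We differentiate this using
$$\nabla_x\mathbb E[F(X_{t-u})\mid X_t=x]=u^{-1}\operatorname{Cov}\big(F(X_{t-u}),X_{t-u}\mid X_t=x\big).$$

For a random matrix $F$ and a centered random vector $W$, the block row $[\mathbb E FW_1,\dots,\mathbb E FW_d]$ has norm at most $(\mathbb E\|F\|^2)^{1/2}\|\operatorname{Cov}W\|^{1/2}$. This follows from Cauchy–Schwarz and $\mathbb E|\sum_iW_ib_i|^2\le\|\operatorname{Cov}W\|\sum_i|b_i|^2$.

Every flattening of $\nabla^{j+1}\phi$ has a side with at least two indices. By symmetry, we may place the new derivative on that side. Then (1) and (7) give
$$n_{j+1}(t)\le(1+n_2(t))\Big(h^{-1/2}\,\mathbb E[n_j(t-h)^2\mid X_t]^{1/2}+\int_0^hu^{-1/2}\,\mathbb E[r_j(t-u)^2\mid X_t]^{1/2}\,du\Big).$$

Let $a_j$ be the supremum of $\|n_j(t)\|_{q/(2j-3)}$ over $t\in[v-1+(j-2)h,\,v]$. Bound the first factor in $L^q$ and the second in $L^{q/(2j-2)}$. Since $q/(2j-2)\ge2$, Hölder's inequality and conditional Jensen give
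$$a_{j+1}\le2h^{-1/2}a_j+2h^{1/2}\sum_{i=1}^{j-1}\binom ji a_{i+1}a_{j-i+1}.$$

We claim that $a_j\le(j-2)!\,\beta^{j-2}$ with $\beta=4\sqrt J$. This holds for $j=2$. For the induction step, note that
$$\sum_{i=1}^{j-1}\binom ji(i-1)!\,(j-i-1)!=j!\sum_{i=1}^{j-1}\frac1{i(j-i)}\le j!.$$
Hence $a_{j+1}\le2(j-1)!\,\beta^{j-2}(h^{-1/2}+Jh^{1/2})=(j-1)!\,\beta^{j-1}$. The claim implies the lemma. ∎

### A.2 Control of the time derivatives

Let $\mathcal D=\partial_v-\frac12\nabla\phi\cdot\nabla$ be the derivative along the probability flow.

**Lemma A.2.** *Let $k\ge2$ and $v>1$. If $\|n_2(v')\|_{16k}\le1$ for all $v'\in[v-1,v]$, then*
$$\mathbb E\,|(\mathcal D^kx)(v,X_v)|^2\le d\,k^{Ck}.$$

*Proof.* Let $\partial_a^*=-\partial_a-\phi_a$ be the adjoint of $\partial_a$ in $L^2(p_v)$. These operators commute with each other, and we write $\partial_I^*$ for their product over $I$. Direct calculation and (5) give
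$$\mathcal D\phi_I=-\tfrac12\partial_a^*\phi_{aI}+R_I,\qquad G\,\partial_a^*F=\partial_a^*(GF)+(\partial_aG)F,\tag{8}$$
$$[\partial_a,\partial_b^*]F=-\phi_{ab}F,\qquad[\mathcal D,\partial_b^*]F=\tfrac12\partial_a^*(\phi_{ab}F).$$
Induction on $|I|$ then yields
$$\partial_a\partial_I^*F=\partial_I^*\partial_aF-\sum_{\emptyset\ne S\subseteq I}\partial^*_{I\setminus S}(\phi_{aS}F),\tag{9}$$
$$\mathcal D\,\partial_I^*F=\partial_I^*\mathcal DF+\tfrac12\sum_{\emptyset\ne S\subseteq I}\partial_a^*\partial^*_{I\setminus S}(\phi_{aS}F).\tag{10}$$

**Terms.** A *term* is an expression $\partial_I^*\mathsf T$, where $\mathsf T$ is a diagram with one input leg and $I$ is a list of some of its output legs. The legs in $I$ are summed over and are called *bound*. The other output legs are *free*. Define
$$\text{size}=|I|+\sum_w\deg w,\qquad\text{weight}=|I|!\prod_w(\deg w)!.$$
The weight of a linear combination is the sum of the weights of its terms, each multiplied by the absolute value of its coefficient.

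By (9), applying $\partial_a$ to a term produces terms of two kinds. Either a vertex gains a free output leg $a$, or a new vertex receives the bound legs $S$ as incoming edges and has the free output leg $a$. In both cases the size increases by 1.

By (8) and (10), applying $\mathcal D$ produces terms of four kinds:

- a vertex gains a bound leg;
- an edge is added between distinct vertices;
- a vertex is split;
- a new vertex receives the bound legs $S$ and has one new bound leg.

In each case the size increases by 2.

On a term of size $\sigma$, either operation multiplies the weight by at most $(\sigma+2)^C$. This is immediate for new legs and edges. For splittings and new vertices it follows from
$$\sum_{i=0}^j\binom ji(i+1)!\,(j-i+1)!\le j!\,(j+1)^3.$$

Now $\mathcal Dx_c=-\frac12\phi_c$, so $\mathcal D^2x_c=\frac14\partial_a^*\phi_{ca}$. This is a multiple of a term of size 3 with input leg $c$. Hence $\mathcal D^kx$ is a combination of terms of size $2k-1$, with no free legs and with total weight at most $k^{Ck}$.

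**The second moment.** For two such terms,
$$\mathbb E\langle\partial_I^*\mathsf T,\partial_{I'}^*\mathsf T'\rangle=\mathbb E\langle\mathsf T,\partial_I\partial_{I'}^*\mathsf T'\rangle.$$
Apply (9) $|I|\le2k$ times. This expresses $\partial_I\partial^*_{I'}\mathsf T'$ through terms $\partial_{I''}^*\mathsf T''$ with $|I''|\le2k$, at the cost of a factor $k^{Ck}$ in weight. Move $\partial^*_{I''}$ to the other side and expand $\partial_{I''}\mathsf T$ by the product rule into at most $(2k)^{2k}$ diagrams.

Thus $\mathbb E|\mathcal D^kx|^2$ is a combination of quantities $\mathbb E\langle\mathsf T_1,\mathsf T_2\rangle$, with absolute coefficients summing to at most $k^{Ck}$. In each of them, $\mathsf T_1$ and $\mathsf T_2$ are diagrams with one input leg, and their vertex degrees add up to $4k-2$.

A linear map on $\mathbb R^d$ satisfies $|\mathsf T_i|\le\sqrt d\,\|\mathsf T_i\|$. So (6) gives $|\langle\mathsf T_1,\mathsf T_2\rangle|\le d\prod_wn_{\deg w}$, where the product runs over both diagrams. Since $\sum_w(2\deg w-3)\le16k$, Hölder's inequality and Lemma A.1 with $J=4k$ bound the expectation of this product by $(4J^{3/2})^{4k}\le k^{Ck}$. ∎

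## Appendix B. Proofs of Theorems 3.1 and 3.2

### B.1 Construction of the smooth energy

The next lemma is an approximate version of the convex extension formula of [18].

**Lemma B.1.** *Let $M>0$. Suppose that $\phi$ is differentiable, $\phi+\frac M2|x|^2$ is convex, and $s$ is an $M$-Lipschitz vector field. Then there is a function $f$ with $\operatorname{Lip}(\nabla f)\le25M$ such that, at every point,*
$$|\nabla f+\nabla\phi|^2\le6\,|s-\nabla\phi|^2.$$

*Proof.* Put $e=|s-\nabla\phi|$, $\psi=\phi+M|x|^2$, $B=27M$ and $\rho=e^2/(18M)$. We have
$$|\nabla\psi(x)-\nabla\psi(y)|\le3M|x-y|+e(x)+e(y).$$
Since $\psi$ is $M$-strongly convex, it follows that
$$\frac{|\nabla\psi(x)-\nabla\psi(y)|^2}{2B}\le\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle+\rho(x)+\rho(y).\tag{11}$$

Let $t_x$ be the tangent affine function of $\psi$ at $x$, and set
$$l_x=t_x-\rho(x),\qquad u_x=t_x+\tfrac B2|\cdot-x|^2+\rho(x).$$
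Inequality (11) says exactly that $l_y\le u_x$ everywhere, for all $x$ and $y$.

Define $\tilde\psi=(\sup_xu_x^*)^*$, where the star is the Legendre transform. The supremum is closed and $1/B$-strongly convex. It is proper because it is at most $l_y^*$. Hence $\tilde\psi$ is convex, has $B$-Lipschitz gradient, and satisfies $l_x\le\tilde\psi\le u_x$ for every $x$.

In particular, $l_x(x)+\langle\nabla\tilde\psi(x),z-x\rangle\le u_x(z)$ for all $z$. Optimizing over $z$ gives
$$|\nabla\tilde\psi(x)-\nabla\psi(x)|^2\le4B\rho(x)=6e(x)^2.$$
Take $f=M|x|^2-\tilde\psi$, whose curvature lies between $-25M$ and $2M$. ∎

*Proof of Theorem 3.1.* Replacing $X_0$ by $\sqrt LX_0$ and $v$ by $Lv$, we may assume that $L=1$ and $v>1$. Let $S_u$ solve
$$\partial_uS_u=-\tfrac12\nabla\phi_{v+u}(S_u),\qquad S_0=\mathrm{id}.$$
By (2), the Jacobian of this vector field is bounded above by $I/(2(v+u))$. The flow therefore exists for all $u\ge0$, and
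$$\operatorname{Lip}(S_u)\le\sqrt{1+u/v}\le2\qquad(0\le u\le1).$$
The continuity equation gives $S_u(X_v)\sim p_{v+u}$.

Let $P_u(x)$ be the Taylor polynomial of degree $k-1$ of $u\mapsto S_u(x)$ at zero. Lemma A.2 applies at every level in $[v,v+1]$. The integral form of the remainder gives
$$\big\|\,|S_u(X_v)-P_u(X_v)|\,\big\|_2\le\sqrt d\,(hk^C)^k\qquad(0\le u\le h\le1).$$

Markov's inequality states that $|P'(0)|\le2k^2h^{-1}\sup_{[0,h]}|P|$ for real polynomials of degree at most $k$. By the Hahn–Banach theorem, there is a signed measure $\omega$ on $[0,h]$, of total variation at most $2k^2/h$, such that $\int P\,d\omega=P'(0)$ for all these polynomials. Set
$$s(x)=-2\int S_u(x)\,d\omega(u).$$
Then $\operatorname{Lip}(s)\le M:=8k^2/h$. Since $-2\int P_u\,d\omega(u)=\nabla\phi_v$, we also have
$$\big\|\,|s(X_v)-\nabla\phi_v(X_v)|\,\big\|_2\le4k^2h^{-1}\sqrt d\,(hk^C)^k\le\sqrt d\,e^{-k},$$
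provided that $h=k^{-C'}$ for a large enough absolute constant $C'$.

By (2), $\phi_v+\frac M2|x|^2$ is convex. Lemma B.1 and the inequality $6e^{-2k}\le e^{-k}$ complete the proof. ∎

### B.2 The upper bound

*Proof of Theorem 3.2(i).* Let $k=\lceil C_1\ell\rceil$ and $q=16k$. Divide $[\delta,T]$ into $N_q$ admissible intervals. Each such interval $[a,b]$ has $b\le2a$, because $\lambda_q(a)\ge1/a$. On it, define
$$r(v)=\max\big\{\min(v-a,\,b-v),\ a/(2\Gamma_q)\big\}.$$
Then $\lambda_q\le1/r(v)$ on $[v-r(v),v+r(v)]$. This follows from admissibility if the first entry is the maximum, and from (2) otherwise.

Theorem 3.1 therefore gives an energy at level $v$ with smoothness $k^C/r(v)$ and squared score error at most $de^{-k}/r(v)$. Starting from $a$, take steps of length $\eta=r(v)/(2k^C)$, and shorten the last step so that it ends at $b$. The resulting kernels satisfy (3).

Since $r$ is 1-Lipschitz, the number of steps in $[a,b]$ is at most
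$$1+Ck^C\int_a^b\frac{dv}{r(v)}\le Ck^C\log\Gamma_q.$$
Thus $K\le Ck^C\log(\Gamma_q)N_q$. By (4), the KL error is at most $Kde^{-k}$. By (2), $N_q\le C\Gamma_q\log(eT/\delta)$, so this error is at most $\epsilon^2$ when $C_1$ is large enough. Pinsker's inequality finishes the proof. ∎

### B.3 The lower bound

*Proof of Theorem 3.2(ii).* Take a decomposition with log-concave kernels and error at most $\epsilon$. Let $[a,b]$ be one of its grid intervals, with kernel $Q$. Fix $v\in(a,b)$ and put $u=v-a$.

Under both the true law and the model, insert $X_v$ by a Brownian bridge between $X_a$ and $X_b$. The two laws of $(X_a,X_v,X_b)$ are within TV distance $\epsilon$. Let $\mu$ and $\tilde\mu$ be the respective conditional laws of $X_a$ given $(X_v,X_b)$. Under the true law, $\mathbb E\,\mathrm{TV}(\mu,\tilde\mu)\le2\epsilon$.

The density $\tilde\mu$ is proportional to $Q(\cdot\mid X_b)$ times a Gaussian factor of curvature $1/u-1/(b-a)$. The Brascamp–Lieb inequality gives
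$$\operatorname{Cov}\tilde\mu\preceq\Big(u+\frac{u^2}{b-v}\Big)I.$$
Writing covariances in terms of two independent copies, we obtain $\operatorname{Cov}\mu\preceq\operatorname{Cov}\tilde\mu+\xi I$, where
$$\xi=\tfrac12\int|w-w'|^2\,d(\mu^{\otimes2}-\tilde\mu^{\otimes2})_+.$$
The measure in this integral is dominated by $\mu^{\otimes2}$ and has expected mass at most $4\epsilon$. Moreover,
$$\mathbb E\int|w-w'|^4\,d\mu^{\otimes2}\le16\,\mathbb E|B_u|^4\le48d^2u^2.$$
Cauchy–Schwarz gives $\mathbb E\xi\le7du\sqrt\epsilon$.

By the Markov property and (1), $\operatorname{Cov}\mu=uI+u^2\nabla^2\phi_v(X_v)$. Therefore
$$-\frac1vI\preceq\nabla^2\phi_v(X_v)\preceq\Big(\frac1{b-v}+\frac\xi{u^2}\Big)I.$$
With $\rho=\min(v-a,b-v)$, this yields
$$\mathbb P\big(n_2(v)>2/\rho\big)\le\mathbb P(\xi>u)\le7d\sqrt\epsilon\le(2\Gamma_q)^{-2q}.$$
By (2), $\|n_2(v)\|_{2q}\le2\Gamma_q/v$. Hölder's inequality now gives $\lambda_q(v)\le3/\rho$.

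An interval inside $[a,b]$ is thus admissible if its length is at most a third of its distance to $\{a,b\}$. By (2), it is also admissible if its length is at most $a/\Gamma_q$. Geometric subdivision from both ends covers $[a,b]$ by $C\log(\Gamma_qb/a)$ admissible intervals. Summing over the grid proves the claim. ∎

## Appendix C. Mixtures of log-concave distributions

*Proof of Corollary 3.3.* By scaling, take $v=1$. Write the smoothed density as $p=\sum_i\pi_ip^i$. Put $w_i=\pi_ip^i/p$ and $g_{ij}=\log(p^i/p^j)$. Each $p^i$ is log-concave, so
$$-I\preceq\nabla^2\log p\preceq\Xi I,\qquad \Xi=\sum_{i,j}w_iw_j|\nabla g_{ij}|^2.$$
Jensen's inequality and $w_iw_j\le\sqrt{w_iw_j}$ give
$$\mathbb E_p\Xi^q\le\sum_{i,j}\sqrt{\pi_i\pi_j}\int\sqrt{p^ip^j}\,|\nabla g_{ij}|^{2q}.\tag{12}$$

Fix a pair. Write $g=g_{ij}$, $Z=\int\sqrt{p^ip^j}\le1$ and $\mu=\sqrt{p^ip^j}/Z$. Since $\mathbb E_\mu e^{\pm g/2}=1/Z$,
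$$\|g\|_{L^{2q}(\mu)}\le C\big(q+\log(1/Z)\big).\tag{13}$$

At every noise level in $[1/2,1]$, the Hessian of the log-density of each component has norm at most 2 everywhere. Apply Lemma A.1 to each component, after rescaling, with moment order $\infty$ and $J=k:=\lceil\log d\rceil+2$. It gives, at every point,
$$|\nabla^kg|\le2\sqrt d\,2^{k/2}(4k^{3/2})^k\le B^k,\qquad B=Ck^{3/2}.$$

We interpolate between this bound and (13). Write $\mu$ as the mixture of its posteriors $\mu_y\propto\mu\,e^{-|x-y|^2/2}$ under a unit Gaussian observation. The potential $U$ of $\mu_y$ satisfies $I\preceq\nabla^2U\preceq2I$. Let $\nabla^*$ be the adjoint of $\nabla$ in $L^2(\mu_y)$. Integration by parts gives, for a vector field $F$,
$$\mathbb E(\nabla^*F)^2=\mathbb E[\partial_aF_b\,\partial_bF_a]+\mathbb E[F^\top\nabla^2U\,F]\le\mathbb E|\nabla F|^2+2\,\mathbb E|F|^2.$$

Set $a_0=1+\|g\|_{L^2(\mu_y)}$ and $a_n=\|\,|\nabla^ng|\,\|_{L^2(\mu_y)}$ for $n\ge1$. Then
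$$a_n^2=\mathbb E\langle\nabla^{n-1}g,\nabla^*\nabla^ng\rangle\le a_{n-1}(a_{n+1}+2a_n).$$
So the ratios $a_n/a_{n-1}$ decrease by at most 2 at each step. If $a_1/a_0>B+2k$, the first $k$ ratios all exceed $B$, which contradicts $a_k\le B^k$. Hence $a_1\le(B+2k)a_0$.

The function $|\nabla g|$ is 1-Lipschitz and $\mu_y$ is 1-strongly log-concave. Gaussian concentration gives $\|\,|\nabla g|\,\|_{L^{2q}(\mu_y)}\le a_1+C\sqrt q$. Averaging over $y$ and using (13), we obtain
$$\|\,|\nabla g|\,\|_{L^{2q}(\mu)}\le CB\big(q+\log(1/Z)\big).$$

Since $\sup_{t\ge0}e^{-t}(q+t)^{2q}\le(2q)^{2q}$, each integral in (12) is at most $(CBq)^{2q}$. Also $\sum_{i,j}\sqrt{\pi_i\pi_j}\le m$. Therefore $\|\Xi\|_q\le Cm^{1/q}B^2q^2$. Applying this with $q+\log m$ in place of $q$ proves the first claim. The second follows from Theorem 3.2(i). ∎

## Appendix D. The lower bound for general forward processes

### D.1 Ratios of log-concave functions

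We use the localization theorem of [19, Corollary 2.2 and Remark 2.3]. Let $h_1,\dots,h_4$ be nonnegative integrable functions on $\mathbb R^D$, with $h_1,h_2$ upper semicontinuous and $h_3,h_4$ lower semicontinuous. Suppose that
$$\int h_1\int h_2\le\int h_3\int h_4$$
holds on every segment with weight $\alpha^{D-1}$, where $\alpha\ge0$ is affine. Then it holds on $\mathbb R^D$.

*Proof of Lemma 4.2.* Let $\Omega$ be the interior of $\{fg>0\}$. It is convex, and $f$ and $r$ are continuous on it. Take compact subsets $A\subset\{0.4\le r\le1.2\}$ and $B\subset\{r\ge1.3\}$ of $\Omega$. Let $G=\Omega\cap\{1.2<r<1.3\}$. By inner regularity, it suffices to prove
$$f(A)f(B)\le100\,f(G)f(\Omega),$$
where $f(A)=\int_Af$. By localization we may work on an interval. We absorb the weight into both $f$ and $g$, which preserves their log-concavity and their ratio.

Call a component $J=(s,t)$ of $G$ a *crossing* if $\{r(s),r(t)\}=\{1.2,1.3\}$. Every point of $A$ is separated from every point of $B$ by a crossing. Let $m_-(J)$ and $m_+(J)$ be the $f$-masses of $A\cup B$ to the left and right of $J$. We may assume that both are positive.

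Between $s$ and $t$, one of the functions $f,g$ changes by a factor of at least $\sqrt{13/12}>1.04$. Call it $h$, and suppose by symmetry that $h(t)\le h(s)/1.04$. Log-concavity gives $h(x+t-s)\le h(x)/1.04$ for all $x\ge s$. Summing a geometric series,
$$\int_t^\infty h\le25\int_Jh.$$
We have $h\ge0.4f$ on $A\cup B$ and $h\le1.3f$ on $J$. Hence $\min\{m_-(J),m_+(J)\}\le100f(J)$. Summing over crossings,
$$f(A)f(B)\le\sum_Jm_-(J)\,m_+(J)\le100\,f(G)f(\Omega).\qquad∎$$

### D.2 Proof of Theorem 4.1

Let $n=\min\{\lfloor L\rfloor,d\}$. We may assume that $n$ exceeds a large absolute constant. Put $\theta=1/100$. Call a number *$t$-regular* if it is within $t$ of $\{1/2,1,3/2\}$.

**Two data laws.** Let $\iota>0$ be the mutual information between a uniform sign and that sign plus a standard Gaussian. Set
$$m=\lceil e^{n\iota/4}\rceil,\qquad H=\sum_{i\le m}\frac1i\ge\frac{n\iota}4,\qquad \pi_i=\frac1{4Hi}.$$
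Draw independent uniform centers $c_i^+,c_i^-\in\{\pm1\}^n\times\{0\}^{d-n}$ for $i\le m$. Under both laws, the data point is a random center plus a standard Gaussian.

Under the first law, the center is uniform on the cube with probability $1/2$, and it is $c_i^\pm$ with probability $\pi_i$ each. The second law changes the weight of $c_i^\pm$ to $(1\pm\frac12)\pi_i$.

Both laws have second moment $n+d\le2d$. Their OU marginals are mixtures of the Gaussians $\mathcal N(e^{-t}c,I)$, so the score Jacobians lie between $-I$ and $(n-1)I$. Thus [A1] holds.

Let $P,P'$ be the corresponding joint laws of $(Z_K,\dots,Z_0)$. Let $M_j\in[1/2,3/2]$ be the likelihood ratio of $P'$ to $P$ on $(Z_j,\dots,Z_K)$.

**Step 1: the true ratio is regular.** Fix $j$ and put $Y=(Z_j,\dots,Z_K)$. Let $\nu$ be the law of $Y$ when the center is uniform. Let $\kappa(c,y)$ be the density, with respect to $\nu$, of $Y$ given the center $c$. For uniform $c$ we have $\mathbb E_c\kappa(c,y)=1$. Define
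$$w_i^\pm=\pi_i\kappa(c_i^\pm,y),\qquad W=\tfrac12+\sum_i(w_i^++w_i^-),\qquad S=\sum_i(w_i^+-w_i^-).$$
Under $P$, the variable $Y$ has density $W$ with respect to $\nu$, and $M_j=1+S/(2W)$. For fixed $y$, we bound the expectation over the centers of $W\,\mathbf 1\{M_j\text{ is not }\theta\text{-regular}\}$.

Suppose first that all weights are at most 1. Then $S$ equals the sum $\tilde S$ in which each weight $w$ is replaced by $w\mathbf 1\{w\le1\}$. The variable $\tilde S$ is centered. Since $\sum_{i:\pi_i\le s}\pi_i^2\le s/(2H)$ for all $s>0$,
$$\mathbb E\tilde S^2\le2\,\mathbb E\Big[\kappa^2\sum_{i:\pi_i\kappa\le1}\pi_i^2\Big]\le\frac1H.$$
Irregularity implies $|S|>2\theta W$. As $W\ge1/2$, this gives $W\le\tilde S^2/(2\theta^2)$. This case contributes at most $1/(2\theta^2H)$.

Suppose next that some weight $w$ exceeds 1. If $W-w\le\theta w$, then $M_j$ is within $\theta$ of $3/2$ or $1/2$, according to the sign attached to $w$. So irregularity implies $W\le(1+1/\theta)(W-w)$. The variable $W-w$ is independent of $w$ and has mean at most 1. The expected number of weights above 1 is
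$$2\,\mathbb E\,\#\{i:\kappa>4Hi\}\le\frac1{2H}.$$
This case contributes at most $(1+1/\theta)/(2H)$.

Integrating over $y$ and summing over $j$, we obtain
$$\mathbb E_{\rm centers}\,P(\text{some }M_j\text{ is not }\theta\text{-regular})\le C(K+1)/n.$$

The final ratio $M_0$ depends only on $Z_0$. Given that the center is $c_i^+$, the variable $\log\kappa(c_i^+,Z_0)$ is a sum of $n$ independent, identically distributed terms with mean $\iota$. With probability $1-o(1)$, uniformly in $i$, we therefore have
$$w_i^+\ge\frac{e^{n\iota/2}}{4Hm}\longrightarrow\infty.$$
The conditional mean of $W-w_i^+$ is at most 1. So $M_0\ge3/2-\theta$ with probability $1-o(1)$. The centers $c_i^+$ have total weight $1/4$.

By Markov's inequality, we can fix the centers so that
$$P(\text{some }M_j\text{ is not }\theta\text{-regular})\le C(K+1)/n,\qquad P(M_0\ge3/2-\theta)\ge1/5.\tag{14}$$

**Step 2: the model ratio follows the true ratio.** Let $Q,Q'$ be log-concave models within $\epsilon_0$ of $P,P'$. Let $\hat M_j$ be the ratio of the density of $Q'$ to that of $Q$ on $(Z_j,\dots,Z_K)$. Set it to $+\infty$ where the denominator vanishes, and put $\hat M_{K+1}=1$.

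Let $E$ be the event that $\hat M_j>M_j+\theta$ for some $j$. Let $\tau$ be the first such index in the order of generation. Then
$$Q'(E)\ge\mathbb E_Q[\hat M_\tau\mathbf 1_E]\ge\mathbb E_P[M_\tau\mathbf 1_E]-\tfrac32\epsilon_0+\theta Q(E)\ge Q'(E)-\tfrac52\epsilon_0+\theta Q(E).$$
Hence $Q(E)\le C\epsilon_0$. For the event that $\hat M_j<M_j-\theta$ for some $j$, the first relation is an equality, and the same argument applies with the remaining inequalities reversed.

Let $F$ be the event that some $\hat M_j$ is not $2\theta$-regular. By (14),
$$Q(F)\le C(K+1)/n+C\epsilon_0,\qquad Q(|\hat M_0-3/2|\le2\theta)\ge1/5-C\epsilon_0.\tag{15}$$

**Step 3: a log-concave step cannot skip the gap.** Consider a history for which $\hat M_{j+1}$ is within $2\theta$ of $1/2$ or $1$. Let $f$ be the next conditional density under $Q$. Let $g$ be $\hat M_{j+1}$ times the next conditional density under $Q'$. Then $\hat M_j=g/f$ and $\int g\le1.02$.

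Under $f$, let $\beta$ be the probability that $\hat M_j$ is within $2\theta$ of $3/2$, and let $\gamma$ be the probability that it is not $2\theta$-regular. Markov's inequality gives $\beta\le1.02/1.48<0.7$.

We claim that $\gamma\ge\beta/500$. This is clear if $\gamma\ge0.1$. Otherwise $\hat M_j\in[0.4,1.2]$ with probability at least $0.2$, and the claim follows from Lemma 4.2.

Stop the generation when $\hat M_j$ first becomes irregular or comes within $2\theta$ of $3/2$. Summing the claim over the steps up to this time gives
$$Q(F)\ge\tfrac1{500}\Big(Q(|\hat M_0-3/2|\le2\theta)-Q(F)\Big).$$
Together with (15), this yields $C(K+1)/n+C\epsilon_0\ge1/5$. For a sufficiently small absolute constant $\epsilon_0$, we conclude that $K+1\ge cn$. ∎
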